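# Anchored FNE spheres for LASSO screening: the optimal radius with k exact products

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper deals with safe screening for the LASSO when exact products with the dictionary are expensive and a cheaper approximation of accuracy $\varepsilon$ is available. We derive a family of safe spheres, called anchored FNE (AFNE) spheres, which improves on the RFNE sphere of Herzet and Malti and contains its successors, RYU and dynamic EDPP. From the same exact products, the AFNE radius can be smaller than theirs by a factor of order $\varepsilon^{-1/2}$. With $k$ exact products it is $O(\varepsilon^{1-2^{-k-1}})$ for every dictionary, whereas the stable GAP sphere stalls at order $\sqrt\varepsilon$. We prove that this radius is optimal up to an absolute constant until it reaches order $\varepsilon$, which takes about $\log_2\log_2(1/\varepsilon)$ exact products.

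*Index Terms*— LASSO, safe screening, approximate dictionaries, lower bounds.

## 1. INTRODUCTION

We consider the nonnegative LASSO problem

$$x^\star\in\arg\min_{x\ge0}\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1,\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm and the atoms $a_i$ of $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ have unit norm. The signed LASSO corresponds to the dictionary $[A,-A]$. Safe screening, introduced by El Ghaoui *et al.* [1], certifies that some entries of $x^\star$ vanish before (1) is solved.

Herzet and Malti [2, Theorem 2] showed that tests based on firm non-expansiveness (FNE) can be kept safe when the primal-dual pair is inaccurate. Their RFNE sphere has since been sharpened in [6–8]. All these results need the products with $A$ and $A^T$ to be exact. These products dominate the cost, so one would like to perform most of them with a cheaper matrix $\tilde A$ such that

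$$\|a_i-\tilde a_i\|\le\varepsilon\quad\text{for all } i.\tag{2}$$

Such a matrix can always be obtained by rounding, and sometimes by a fast structured approximation. Dantas and Gribonval [9] built safe spheres from $\tilde A$, but their radii do not go below order $\sqrt\varepsilon$.

We extend the RFNE theorem to approximate products and show that a few exact products remove this barrier. With $0,1,2,\dots$ exact products, our radius is of order $\varepsilon^{1/2},\varepsilon^{3/4},\varepsilon^{7/8},\dots$ (Theorems 1 and 2). Nothing is assumed about conditioning, coherence or sparsity. No method, randomized or not, achieves better exponents (Theorem 3).

## 2. CONVEX PRELIMINARIES

Dividing $y$ and $x$ by $\lambda$, we take $\lambda=1$, and we then set $\rho=\|y\|$. We assume $\rho\ge1$, since otherwise $x^\star=0$. Let

$$s(\theta)=\mathbf 1-A^T\theta,\qquad \mathcal D=\{\theta: s(\theta)\ge0\}.$$

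The dual solution $\theta^\star$ is the projection of $y$ onto $\mathcal D$. The optimality conditions are

$$x^\star\ge0,\qquad s(\theta^\star)\ge0,\qquad x^{\star T}s(\theta^\star)=0,\qquad y=\theta^\star+Ax^\star.\tag{3}$$

They give $\|x^\star\|_1=\theta^{\star T}(y-\theta^\star)$, and therefore

$$\|\theta^\star\|\le\rho,\qquad \|x^\star\|_1\le\rho^2/4.\tag{4}$$

For any $x$ and $\theta$, put $v=y-Ax-\theta$. By (3),

$$(\theta^\star-\theta)^T(\theta^\star-\theta-v)=(\theta^\star-\theta)^TA(x-x^\star)=(s(\theta)-s(\theta^\star))^T(x-x^\star).$$

Completing the square yields the identity behind the FNE tests:

$$\|\theta^\star-\theta-v/2\|^2=\tfrac14\|v\|^2+x^Ts(\theta)-x^{\star T}s(\theta)-x^Ts(\theta^\star).\tag{5}$$

## 3. SCREENING TESTS

We call $s_i(\theta^\star)=1-a_i^T\theta^\star$ the *margin* of atom $i$. By (3), an atom with positive margin has a zero coefficient in every solution. A sphere $S(q,r)=\{\theta:\|\theta-q\|\le r\}$ is *safe* if it contains $\theta^\star$. In that case

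$$s_i(q)>r\ \Longrightarrow\ x^\star(i)=0.\tag{6}$$

## 4. TESTS BASED ON EXACT PRODUCTS

Let $x\ge0$ and $\theta\in\mathcal D$. Building on the GAP sphere [3] and on the projection tests of [4, 5], Theorem 2 of [2] states that the sphere with center $\theta+v/2$ and radius

$$r_{\rm rfne}=\tfrac12\|v\|+\sqrt{x^Ts(\theta)}$$

is safe. (The parameter $\lambda'$ of [2] is absorbed in $x$.) The RYU sphere of Tran *et al.* [8] has the same center and the smaller radius

$$r_{\rm ryu}=\sqrt{\tfrac14\|v\|^2+x^Ts(\theta)}.\tag{7}$$

The GAP, RFNE and RYU spheres all contain the dynamic Sasvi region [6], also known as the Hölder dome [7]:

$$\{\theta':\ (\theta'-\theta)^T(\theta'-y)\le0,\ \ (Ax)^T\theta'\le\|x\|_1\}.\tag{8}$$

The smallest sphere containing (8) is dynamic EDPP [6]. It equals the RYU sphere for a rescaled $x$ [8, Proposition 4.6].

## 5. THE STABLE GAP SPHERE TEST

The closest earlier work is [9], where the GAP sphere is computed from $\tilde A$ alone. The dual point is scaled so that $\tilde a_i^T\theta+\varepsilon\|\theta\|\le1$ for all $i$, and a nonnegative error term is added to the duality gap. The scaling alone makes the gap at least $\varepsilon\|\theta\|\|x\|_1$. The radius is thus at least

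$$\sqrt{2\varepsilon\|\theta\|\|x\|_1},$$

however long the solver runs. The algorithm of [9] therefore moves to finer approximations, and finally to $A$. In the next section we keep $\tilde A$ and correct it with isolated exact products.

## 6. ANCHORED FNE SPHERE TESTS

An *anchor* is any pair $(\hat x,\hat\theta)$ for which $A\hat x$ and $A^T\hat\theta$ are known exactly. The pair used by the RFNE test is one example. For another pair $(x,\theta)$, we apply $\tilde A$ only to the increments:

$$\tilde v=y-A\hat x-\tilde A(x-\hat x)-\theta,\qquad \tilde s(\theta)=\mathbf 1-A^T\hat\theta-\tilde A^T(\theta-\hat\theta).$$

By (2),

$$\|\tilde v-v\|\le e_x:=\varepsilon\|x-\hat x\|_1,\qquad \|\tilde s(\theta)-s(\theta)\|_\infty\le e_\theta:=\varepsilon\|\theta-\hat\theta\|.\tag{9}$$

We write $\tau=2\varepsilon\rho$ and $\eta=2\varepsilon\rho^2$.

**Theorem 1.** *For $x\ge0$ and any $\theta\in\mathbb R^m$, let*

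$$\sigma=x^T\tilde s(\theta)+e_\theta\|x\|_1+\frac{\rho^2}{4}\max_i\,(e_\theta-\tilde s_i(\theta))_+,$$

$$q=\theta+\frac{\tilde v}{2},\qquad r=\frac{e_x}{2}+\sqrt{\tfrac14(\|\tilde v\|+e_x)^2+\sigma}.\tag{10}$$

*(a) The AFNE sphere $S(q,r)$ is well defined and safe.*

*(b) If the anchor is primal-dual feasible, the choice $(x,\theta)=(\hat x,\hat\theta)$ gives the RYU sphere (7).*

*(c) A convex program involving no further exact product yields a pair $(x,\theta)$ for which*

$$r^2\le\tfrac52\,\varepsilon^2\|\hat x-x^\star\|_1^2+2\varepsilon\rho^2\,\|\hat\theta-\theta^\star\|\tag{11}$$

*for every solution $x^\star$.*

All proofs are in section 9. The test needs no further exact product either, since (6) and (9) give

$$\tilde s_i(q)>r+\varepsilon\|q-\hat\theta\|\ \Longrightarrow\ x^\star(i)=0.\tag{12}$$

Theorem 1 differs from the results of section 4 in two respects. The pair $(x,\theta)$ needs neither dual feasibility nor exact products. Moreover, the errors of the anchor enter (11) multiplied by $\varepsilon$.

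The resulting gain is unbounded. Take $A=I_2$ and $y=(2,2)$, so that $x^\star=\theta^\star=(1,1)$. Let $\hat x=x^\star$ and $\hat\theta=(1-\delta,1)$ with $0<\delta\le1$. The dome (8) of this pair contains $(1+t,1-t)$ whenever $2t^2+\delta t\le\delta$, and in particular for $|t|\le\sqrt\delta/2$. Every sphere of section 4 thus has radius at least $\sqrt{\delta/2}$. From the same exact products, (11) gives $r\le4\sqrt{\varepsilon\delta}$.

We next iterate the construction, using a weighted LASSO as the convex program. Start from $\theta_{-1}=0$ and, for $j\ge0$, let

$$w_j=\mathbf 1-(A-\tilde A)^T\theta_{j-1},\qquad x_j\in\arg\min_{x\ge0}\tfrac12\|y-\tilde Ax\|^2+w_j^Tx,\qquad \theta_j=y-\tilde Ax_j.\tag{13}$$

Computing $\theta_k$ takes $k$ exact products with $A^T$ and none with $A$. From now on we assume $0<\tau\le1/2$, and we set

$$R_k=\rho\,\tau^{\,1-2^{-k-1}}\quad(k\ge-1),\qquad L=\log_2\log_2(1/\tau).$$

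**Theorem 2.** *For $k\ge0$, the AFNE sphere of $(x_k,\theta_k)$ with anchor $(0,\theta_{k-1})$ has center $\theta_k$ and radius at most $R_k$. Test (12) then discards every atom of margin larger than $4R_k$. For $k=\lfloor L\rfloor$, the radius is at most $2\eta=4\varepsilon\rho^2$.*

*Problems (13) need not be solved exactly. At step $j$, run $\lceil\|\tilde A\|_{\rm op}\rho^2/R_j\rceil$ iterations of FISTA from $0$, and let $\theta_j$ be the projection of the residual onto $S(0,\rho)$. Then $S(\theta_k,3R_k)$ is safe. If $k\le L$, the total number of iterations is at most $4\|\tilde A\|_{\rm op}\rho^2/R_k+k+1$.*

Applied directly to (1), the same FISTA bound guarantees a safe radius $r$ after about $\|A\|_{\rm op}\rho^2/(2r)$ iterations, all with exact products. Down to radii of order $\eta$, Theorem 2 has an iteration count of the same form, but at most $L$ of its products are exact.

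Correcting a cheap model by an exact gradient is a classical idea. It underlies iterative refinement [10, 11], the iterative Hessian sketch [12] and distributed $\ell_1$ solvers [13]. These works obtain geometric convergence under a conditioning hypothesis, a relative approximation, or an accuracy guarantee on the inner solver. None of these follows from (2), and the next section shows that geometric convergence is impossible under (2) alone.

## 7. OPTIMALITY RESULTS

A *$(k,p)$-procedure* knows $y$, $\tilde A$ and $\varepsilon$. It may use random bits and unlimited computation, and it accesses $A$ in $k$ rounds. In each round it chooses $p$ vectors of $\mathbb R^m$ and $p$ vectors of $\mathbb R^n$, as measurable functions of what it has seen before. It then receives their exact products with $A^T$ and $A$. Reading $p$ atoms per round is a special case, and (13) is a $(k,1)$-procedure.

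**Theorem 3.** *Let $\rho\ge3$, $k\ge0$, $p\ge1$ and $0<\Delta\le1$. Assume that*

$$\text{(i)}\quad k\le L-2\ \text{ and }\ \Delta\le\frac{R_k}{100},\qquad\text{or}\qquad\text{(ii)}\quad\Delta\le\frac{\eta}{40(k+1)^{3/2}}.$$

*Then there exist $y$ of norm $\rho$ and $\tilde A$, with dimensions depending only on $k$ and $p$, such that the following holds. For each task below, every $(k,p)$-procedure fails with probability at least $2/5$ on some $A$ with unit-norm atoms satisfying (2).*

- *(T1) Return a sphere of radius less than $\Delta/2$ that contains $\theta^\star$.*
- *(T2) Return a set of indices that contains all atoms of margin at least $\Delta$, and on which some solution of (1) vanishes.*

For $\rho\ge3$, $k\le L-2$ and $R_k\le100$, the best radius that can be guaranteed therefore lies between $R_k/200$ and $R_k$, whatever $p$ is. Task (T2) shows that the margin in Theorem 2 is also of optimal order, even among tests that use no safe region. By case (ii), radii $r$ far below $\eta$ cost $\Omega((\eta/r)^{2/3})$ rounds.

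**Corollary 1.** *Let $\rho\ge3$, $p\ge1$, $2\eta\le r<1/2$, and*

$$\Lambda=\log_2\frac{\log(1/\tau)}{\log(r/\eta)}.$$

*Consider the least $k$ for which some $(k,p)$-procedure returns, on every instance with these values of $\rho$ and $\varepsilon$, a safe sphere of radius at most $r$ with probability at least $2/3$. Then $\Lambda-5<k\le\Lambda$.*

The proof of Theorem 3 uses a chain in which each round uncovers one link. This principle goes back to Nemirovsky [14], and related lower bounds for two-sided products in matrix games are given in [15, 16]. The exponent $2/3$ also appears in [15]. Rates involving $2^{-k}$ and $\log\log$ round counts are known in batched stochastic optimization [17], where they come from sampling noise. Our construction hides the whole chain inside the error (2), with scales graded so that the links share the $\ell_1$ budget (4).

## 8. CONCLUSIONS

We extended the RFNE theorem to approximate products. We also determined, up to absolute constants, the best safe radius for a given number of exact products, over the range from order $\sqrt\varepsilon$ to order $\varepsilon$. The gain is counted in exact products, so it is useful when $\tilde A$ is cheaper to apply than $A$. For radii below $\eta$ we proved a lower bound but no matching upper bound. We have not run numerical experiments.

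## 9. APPENDIX

**Proof of Theorem 1.** (a) In (5) we have $x^Ts(\theta^\star)\ge0$. By (9) and (4),

$$x^Ts(\theta)\le x^T\tilde s(\theta)+e_\theta\|x\|_1,\qquad -x^{\star T}s(\theta)\le\frac{\rho^2}{4}\max_i(e_\theta-\tilde s_i(\theta))_+.$$

Hence $\|\theta^\star-\theta-v/2\|^2\le\frac14(\|\tilde v\|+e_x)^2+\sigma$, and in particular the right-hand side is nonnegative. Since $\|\theta+v/2-q\|\le e_x/2$, the claim follows.

(b) Here $e_x=e_\theta=0$, $\tilde v=v$ and $\sigma=x^Ts(\theta)$.

(c) Let $\bar\sigma$ be $\sigma$ with the term $e_\theta\|x\|_1$ replaced by $e_\theta\rho^2/4$. We minimize

$$\Phi(x,\theta)=\|\tilde v\|^2+\tfrac32e_x^2+2\bar\sigma$$

over the compact convex set $\{x\ge0,\ \|x\|_1\le\rho^2/4,\ \|\theta\|\le\rho\}$. The quadratic part of $\|\tilde v\|^2+2x^T\tilde s(\theta)$ is

$$\|\tilde Ax+\theta\|^2-2\theta^T\tilde Ax=\|\tilde Ax\|^2+\|\theta\|^2.$$

The remaining terms of $\Phi$ are convex, so $\Phi$ is convex. Applying $(a+b)^2\le2a^2+2b^2$ twice to (10) gives $r^2\le\Phi$ on this set.

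By (4), the set contains $(x^\star,\theta^\star)$. At this point, (3) and (9) give

$$\|\tilde v\|\le e_x,\qquad x^{\star T}\tilde s(\theta^\star)\le e_\theta\rho^2/4,\qquad (e_\theta-\tilde s_i(\theta^\star))_+\le2e_\theta.$$

Thus $\min\Phi\le\Phi(x^\star,\theta^\star)\le\frac52e_x^2+2\rho^2e_\theta$, which is (11). $\square$

**Proof of Theorem 2.** We first analyze one step. Take an anchor $(0,\hat\theta)$ with $\|\hat\theta\|\le\rho$, and let $d=\|\hat\theta-\theta^\star\|$. The entries of $w=\mathbf 1-(A-\tilde A)^T\hat\theta$ are at least $1-\varepsilon\rho\ge1/2$, so the weighted problem has a solution $x$. Put $\theta=y-\tilde Ax$. Then $\tilde v=0$, and the optimality conditions read

$$\tilde s(\theta)=w-\tilde A^T\theta\ge0,\qquad x^T\tilde s(\theta)=0.$$

It follows that $\|x\|_1/2\le w^Tx=\theta^T(y-\theta)$, whence $\|\theta\|\le\rho$ and $\|x\|_1\le\rho^2/2$.

The AFNE sphere has center $\theta$ and is safe, so $\|\theta-\hat\theta\|\le r+d$. Therefore

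$$e_x\le\frac\eta4,\qquad \sigma\le\frac34\rho^2e_\theta\le\frac{3\eta}{8}(r+d).$$

By (10), $r^2=e_xr+\sigma\le\frac58\eta r+\frac38\eta d\le\eta\max(r,d)$. We conclude that

$$\|\theta-\theta^\star\|\le r\le\max\big(\eta,\sqrt{\eta d}\big).\tag{14}$$

Now $R_{-1}=\rho$, $R_k=\sqrt{\eta R_{k-1}}$ and $\eta\le R_k\le R_{k-1}$. Starting from (4), induction with (14) gives $\|\theta_k\|\le\rho$ and a radius at most $R_k$.

By (9), test (12) discards every atom of margin larger than $2r+2\varepsilon\|\theta_k-\theta_{k-1}\|$. This quantity is at most

$$2R_k+4\varepsilon R_{k-1}=2R_k+2R_k^2/\rho^2\le4R_k,$$

because $R_k\le\rho$ and $\rho\ge1$. Also $R_k=\eta\,2^{2^{L-k-1}}$, which is at most $2\eta$ for $k=\lfloor L\rfloor$.

For the inexact version, let $F$ be the objective at step $j$ and let $x$ be a minimizer. By [18, Theorem 4.4], the $T$th FISTA iterate $x^{(T)}$, started from $0$ with step $\|\tilde A\|_{\rm op}^{-2}$, satisfies

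$$F(x^{(T)})-F(x)\le2\|\tilde A\|_{\rm op}^2\|x\|^2/(T+1)^2.$$

By optimality of $x$, the left-hand side is at least $\frac12\|\tilde A(x^{(T)}-x)\|^2$. Since $\|x\|\le\rho^2/2$, the computed residual is within $R_j$ of the exact one. Projecting onto $S(0,\rho)$ does not increase the distance to $\theta^\star$. If $\|\theta_{j-1}-\theta^\star\|\le3R_{j-1}$, then (14) gives

$$\|\theta_j-\theta^\star\|\le(\sqrt3+1)R_j\le3R_j.$$

Finally, $R_j/R_{j-1}=2^{-2^{L-j-1}}\le2^{-1/2}$ for $j\le L$, so $\sum_{j=0}^kR_j^{-1}\le4/R_k$. $\square$

**Proof of Theorem 3.** Let $K=k+1$. Note that $\varepsilon\le1/(4\rho)\le1/12$.

*Step 1: the scales.* For positive numbers $t_0,\dots,t_K$, put $H_j=\sum_{l=j}^Kt_l^2$ and $\mu=H_0/t_0$. For $1\le j\le K$, put

$$\gamma_j=\frac{\varepsilon t_{j-1}}{t_j},\qquad h_j=\frac{H_j}{\varepsilon t_{j-1}},\qquad h=\sum_{j=1}^Kh_j.$$

We choose the $t_j$ so that

$$\gamma_j\le\tfrac1{12},\qquad \mu\le\rho/10,\qquad h\le0.22\rho^2,\qquad \Delta\le0.6\,t_K.\tag{15}$$

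In case (i), take $t_j=2^{j-K}R_{j-1}/50$, so that $t_K=R_k/50$. Since $K\le L-1$, we have $t_j/t_{j-1}=2\tau^{2^{-j}}\le1/2$, and so $H_j\le\frac43t_j^2$. This gives $\mu\le\frac43t_0\le\rho/75$. Also $\gamma_j\le\varepsilon/(2\tau)=1/(4\rho)$. Lastly, $t_j^2/t_{j-1}=2^{j-K+1}\eta/50$, so

$$h\le\frac43\cdot\frac{4\eta}{50\varepsilon}=\frac{16}{75}\rho^2.$$

In case (ii), take $t_0=\dots=t_{K-1}=t:=\eta/(20K^2)$ and $t_K=\sqrt K\,t$. Then $\gamma_j\le\varepsilon$ and $H_j\le2Kt^2$. Hence $\mu\le\eta/10$ and $h\le2K^2t/\varepsilon=\rho^2/5$. Thus (15) holds in both cases.

*Step 2: the instances.* Let $M=2pk$ and $N=(80k^2+1)M+2$. By compactness, there is a finite set $\mathcal G=-\mathcal G$ of unit vectors of $\mathbb R^N$ such that every nonzero vector makes an angle less than $20^\circ$ with one of them. Since $\cos20^\circ>0.9$, the convex hull of $\mathcal G$ contains the ball of radius $0.9$.

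Write $\mathbb R^m$ as the orthogonal sum of two lines, spanned by unit vectors $f$ and $f'$, and of $K+1$ copies of $\mathbb R^N$, with isometric embeddings $J_0,\dots,J_K$. Fix a unit vector $u_0\in\mathbb R^N$ and set

$$b=\tfrac12\sqrt{\rho^2-\mu^2},\qquad c=\frac fb,\qquad \beta=\frac{\Delta}{t_K\cos20^\circ},\qquad y=2bf+\mu J_0u_0.$$

Then $\|y\|=\rho$. By (15), $b^2\ge0.2475\rho^2$, so $\|c\|^2<1/2$ and $h\le0.9b^2$. Also $\beta\le2/3$.

For orthogonal $N\times N$ matrices $O_1,\dots,O_K$, the dictionary $A$ consists of the following atoms, for all $g\in\mathcal G$, $1\le j\le K$ and both signs:

$$\text{chain atoms:}\qquad c+\gamma_jJ_jg-\varepsilon J_{j-1}O_j^Tg\pm\zeta_jf',$$

$$\text{probes:}\qquad(1-\Delta)c+\beta J_Kg\pm\zeta f'.$$

The numbers $\zeta_j$ and $\zeta$ are chosen to give unit norms. They exist by the bounds above, and they do not depend on $g$ or on the $O_j$. We obtain $\tilde A$ by deleting the terms $\varepsilon J_{j-1}O_j^Tg$. Then (2) holds, and neither $y$ nor $\tilde A$ depends on the $O_j$.

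*Step 3: the solutions.* Let $u_j=O_ju_{j-1}$. We prove two properties.

- (P1) The support of every solution contains a probe with $\angle(g,u_K)<20^\circ$.
- (P2) Every probe with $\angle(g,u_K)\ge130^\circ$ has margin at least $\Delta$.

Let $\theta^\circ=bf+\sum_{j=0}^Kt_jJ_ju_j$. Its inner product with a chain atom is

$$1+(\gamma_jt_j-\varepsilon t_{j-1})\,g^Tu_j=1.$$

Its inner product with a probe is $1+\Delta(g^Tu_K/\cos20^\circ-1)$. So $\theta^\circ$ violates exactly the constraints of the probes with $\angle(g,u_K)<20^\circ$. Such probes exist, hence $\theta^\circ\ne\theta^\star$.

With $h_{K+1}=0$, the definitions give $\varepsilon h_1=\mu-t_0$ and $\gamma_jh_j-\varepsilon h_{j+1}=t_j$. Comparing blocks, we obtain

$$y-\theta^\circ=\sum_{j=1}^K\frac{b^2h_j}{h}\Big[c-\frac h{b^2}\big(\gamma_jJ_ju_j-\varepsilon J_{j-1}O_j^Tu_j\big)\Big].$$

The vector $-(h/b^2)u_j$ lies in the convex hull of $\mathcal G$. Averaging over both signs, each bracket is thus a convex combination of chain atoms. Hence $y-\theta^\circ=Ax^\circ$ for some $x^\circ\ge0$ with $x^{\circ T}s(\theta^\circ)=0$. Identity (5) now gives

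$$0<\|\theta^\star-\theta^\circ\|^2\le-x^{\star T}s(\theta^\circ)$$

for every solution $x^\star$. This proves (P1).

The reflection $f'\mapsto-f'$ preserves $y$ and $\mathcal D$, so $f'^T\theta^\star=0$. As $c$ is an average of chain atoms, $c^T\theta^\star\le1$. With $\xi=J_K^T\theta^\star$, the margin of a probe is therefore

$$\kappa-\beta g^T\xi,\qquad\text{where }\ \kappa=1-(1-\Delta)c^T\theta^\star\ge\Delta.$$

A probe given by (P1) has margin zero. Hence $\xi\ne0$, and the direction $g_1$ of this probe maximizes $g^T\xi$ over $\mathcal G$. It follows that $\angle(g_1,\xi)<20^\circ$, and so $\angle(u_K,\xi)<40^\circ$. If $\angle(g,u_K)\ge130^\circ$, then $g^T\xi\le0$. This proves (P2).

Now consider two instances whose vectors $u_K$ and $u_K'$ make an angle of at least $150^\circ$. By (P1) and (P2), every solution of the first uses a probe whose margin in the second is at least $\Delta$. No answer to (T2) is therefore correct for both. This probe is the same unit vector in both instances, so the two dual solutions are at distance at least $\Delta$. No answer to (T1) is correct for both either.

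*Step 4: what $k$ rounds reveal.* Draw the $O_j$ independently from the Haar measure, and condition on the random bits of the procedure. A product with $A^T$ is determined by one product with each $O_j$. A product with $A$ is determined by one product with each $O_j^T$. We reveal all these products, and at the end of round $l$ we also reveal the whole of $O_l$. Let $\mathcal F_l$ be the information available after round $l$.

For $j>l$, let $U_j^l$ be the span of the vectors submitted to $O_j$ and of the vectors returned by $O_j^T$ during the first $l$ rounds. Its dimension is at most $M$. The answers concerning $O_j$ amount exactly to its restriction to $U_j^l$.

Given $\mathcal F_l$, the matrices $O_j$ with $j>l$ are independent, and each is uniform among the orthogonal matrices having the revealed restriction. This standard fact (used for example in [19]) follows by induction on the queries. Indeed, each query is fixed by the past and concerns a single matrix. Moreover, a uniform isometry, conditioned on the image or the preimage of one vector, remains uniform between the orthogonal complements.

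For $0\le l\le k$, let $\Pi_l$ be the orthogonal projector onto $U_{l+1}^l$, and let $\omega_l=\|\Pi_lu_l\|$. We have $\omega_0=0$. For $l\ge1$, write

$$u_l=O_l\Pi_{l-1}u_{l-1}+z,\qquad z=O_l(I-\Pi_{l-1})u_{l-1}.$$

The first term has norm $\omega_{l-1}$, so $\omega_l\le\omega_{l-1}+\|\Pi_lz\|$.

Given $\mathcal F_{l-1}$, the vector $u_{l-1}$ and the queries of round $l$ are fixed. Then $z$ depends only on $O_l$, and it is uniform on a sphere of radius at most $1$ in a fixed subspace of dimension at least $N-M$. The projector $\Pi_l$ depends only on $O_{l+1}$, so it is conditionally independent of $z$. Hence $\mathbb E\|\Pi_lz\|^2\le M/(N-M)$. The inequalities of Minkowski and Markov give

$$\mathbb E\,\omega_k^2\le\frac{k^2M}{N-M}\le\frac1{80},\qquad \mathbb P(\omega_k>1/4)\le\frac15.\tag{16}$$

*Step 5: conclusion.* Let $A'$ be the dictionary obtained by replacing $O_K$ with $O_K(2\Pi_k-I)$. Given $\mathcal F_k$, the dictionaries $A$ and $A'$ have the same law, and the output of the procedure is fixed. This output is therefore correct for $A$ and for $A'$ with the same probability $P$.

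If $\omega_k\le1/4$, then

$$u_K^Tu_K'=2\omega_k^2-1\le-\tfrac78<\cos150^\circ,$$

and by Step 3 the output is not correct for both. By (16), $2P\le1+1/5$. The failure probability, averaged over $A$ and the random bits, is thus at least $2/5$. It is then at least $2/5$ for some fixed $A$. $\square$

**Proof of Corollary 1.** We have $R_k=\eta(r/\eta)^{2^{\Lambda-k-1}}$, and $0<\Lambda\le L$ because $2\le r/\eta<1/\tau$. For $k=\lfloor\Lambda\rfloor$ this gives $R_k\le r$, and Theorem 2 applies. If $0\le k\le\Lambda-5$, then $k\le L-2$ and $R_k\ge\eta(r/\eta)^{16}\ge2^{15}r$. Case (i) of Theorem 3 then applies with $\Delta=\min(1,3r)>2r$, so the success probability is at most $3/5$ on some instance. $\square$
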